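\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\CC}{\mathbf C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Higher-Order No-Gap Condition in Impulsive Control with $L^1$-Control Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the impulsive extension of a control-affine system with $C^1$ vector fields and controls in a closed cone. Motta, Palladino and Rampazzo have shown that a local infimum gap for the $L^1$-distance of the controls can occur only at an abnormal higher-order extremal. If the energy constraint is inactive, the adjoint path then annihilates the iterated Lie brackets of the vector fields whose controls may take both signs. We give a short, self-contained proof of this theorem under the same hypotheses. We insert finitely many small loops in the reference process and observe that the gap persists. The \emph{first-order} conditions for the new process already contain all the bracket conditions for the old one. The first-order conditions are derived directly from Brouwer's theorem. The proof needs no bracket-like variations, no asymptotic formulas for commutators of flows, and no set-separation theorem.
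\end{abstract}

\end{frontmatter}

\section{Introduction}

An optimal control problem without minimizers is often studied through an extension in which minimizers exist. If the endpoint is constrained, an extended process may cost strictly less than the infimum over the nearby feasible processes of the original problem. One then speaks of an \emph{infimum gap}. A principle that goes back to Warga's work on relaxation \cite{warga} says that
\begin{equation}\label{principle}
\textit{an infimum gap can occur only at an abnormal extremal.}
\end{equation}
Here ``abnormal'' means that the necessary conditions hold with zero cost multiplier. Statement \eqref{principle} becomes stronger as one adds necessary conditions, and as one refines the topology that defines ``nearby''.

For the impulsive extension of control-affine systems, \eqref{principle} was proved by Motta, Rampazzo and Vinter \cite{MRV}, with first-order conditions and the $L^\infty$-distance of trajectories. Palladino and Rampazzo \cite{PR} developed an approach by set separation, based on Quasi Differential Quotients (QDQs). Fusco and Motta \cite{FM} obtained first-order results for a distance between controls. Higher-order necessary conditions involving Lie brackets were established by Aronna, Motta and Rampazzo \cite{AMR}. With these conditions, Motta, Palladino and Rampazzo proved \eqref{principle} for the $L^\infty$-distance in \cite{MPR22}, and for the $L^1$-distance of controls in \cite[Theorem 3.1]{MPR26}. An application to strict-sense minimizers is given in \cite{MPR26b}.

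The only proof of \cite[Theorem 3.1]{MPR26} that we know is the original one. It enlarges the class of parameterizations and shows, in three lemmas, that the notion of gap is unaffected. It then follows \cite{MPR22}, where needle and bracket-like variations generate a QDQ approximating cone to the strict-sense reachable set, to which a set-separation theorem is applied. The case of an active energy constraint is referred to \cite{PR}.

The purpose of this note is to give a simpler proof, made of two lemmas. Lemma \ref{Lfirst} says that a gap implies first-order abnormality. Lemma \ref{Lloop} provides, at any point, a short loop along which the first-order conditions force all the bracket conditions. Inserting such loops changes neither the final time and position nor the cost, so it preserves the gap. One application of Lemma \ref{Lfirst} to the modified process then proves the theorem. Beyond basic facts on differential equations, convex sets and $L^1$, we use only Brouwer's theorem and the constant rank theorem.

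The ingredients have classical sources. Lemma \ref{Lfirst} follows the fixed-point proof of the Maximum Principle \cite{PBGM}, as adapted to gaps in \cite{warga,PR}. Its variations insert new time intervals, as in the change of time of Dubovitskii and Milyutin \cite{DM}; impulsive intervals are also inserted in \cite{AMR}. Lemma \ref{Lloop} is the maximal rank argument of Krener \cite{Krener} and Sussmann \cite{Sussmann}, and loops of maximal rank are familiar from normal self-reachability \cite{Grasse}. Linearizing along a loop is the idea of Coron's return method \cite{Coron}. Integral manifolds of the brackets were used in impulsive control in \cite{BR}, and multipliers of nearby processes with a gap are used in \cite{MPR26b}. Our contribution is the reduction of the higher-order theorem to the first-order one, and the short proof that results.

\subsection{Notations}

We use the setting of \cite{MPR26}. Let $\R_+:=[0,+\infty)$ and $\R_-:=(-\infty,0]$. The data are a smooth $n$-dimensional Riemannian manifold $\M$, a point $\check x\in\M$, vector fields $f,g_1,\dots,g_m$, a closed cone $\cC\subseteq\R^m$, a closed target $\cS\subseteq\R_+\times\M$, a cost $\Psi:\R\times\M\to\R$, and an energy bound $K\in(0,+\infty]$. The original problem is to minimize $\Psi(T,x(T))$ subject to
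\[
\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\quad u\in\cC,\quad x(0)=\check x,\quad (T,x(T))\in\cS,\quad \|u\|_{L^1}\le K .
\]

To describe the extension, put $\CC:=\{(w^0,w)\in\R_+\times\cC:\ w^0+|w|=1\}$. For $Y=(y^0,y,\beta)\in\R\times\M\times\R$ and $c=(w^0,w)\in\CC$, let
\[
F(Y,c):=\Big(w^0,\ f(y)w^0+\sum_{i=1}^m g_i(y)w^i,\ |w|\Big).
\]
An \emph{extended process} $z=(S,\omega,Y)$ consists of $S>0$, a measurable control $\omega=(w^0,w):[0,S]\to\CC$, and the solution $Y=(y^0,y,\beta)$ on $[0,S]$ of
\begin{equation}\label{ext}
\frac{dY}{ds}=F(Y,\omega(s)),\qquad Y(0)=(0,\check x,0).
\end{equation}
We call $e(z):=(y^0(S),y(S))$ its \emph{endpoint}. The process is \emph{feasible} if $e(z)\in\cS$ and $\beta(S)\le K$. It is a \emph{strict-sense} process if $w^0>0$ a.e. Strict-sense processes correspond to those of the original problem through the change of time $t=y^0(s)$.

The control distance is
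\[
\dd(z_1,z_2):=|S_1-S_2|+\|\omega_1-\omega_2\|_{L^1(0,S_1\wedge S_2)} .
\]
The choice of norm on $\R^{1+m}$ does not affect the next definition, and we take $|w^0|+|w|$. Elements of $\CC$ then have norm one. Hence, if controls are extended by zero,
\[
\dd(z_1,z_2)=\|\omega_1-\omega_2\|_{L^1(\R)} .
\]

\begin{definition}\label{Dgap}
A feasible extended process $\bar z$ has a \emph{local infimum gap} if, for some $r>0$,
\[
\Psi(e(\bar z))<\inf\big\{\Psi(e(z)):\ z \text{ feasible and strict-sense},\ \dd(z,\bar z)<r\big\},
\]
where $\inf\emptyset=+\infty$.
\end{definition}

\section{Some preliminaries}

\subsection{Lie brackets}

For $C^1$ vector fields $X,X'$, we write $e^{tX}$ for the flow of $X$ and set $[X,X']:=DX'\cdot X-DX\cdot X'$. Let $m_1\le m$ be the integer in hypothesis (H3) below. As in \cite{MPR26}, $\B^k$ is the set of pairs $(B,\mathbf h)$, where $B$ is a formal iterated bracket and $\mathbf h$ is a string of fields from $\{g_1,\dots,g_{m_1}\}$, regular enough for $B(\mathbf h)$ to be classically defined and of class $C^k$. In particular, the proper sub-brackets of $B(\mathbf h)$ are of class $C^1$ (see \cite{AMR}).

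Let $\cG$ be the smallest family of continuous vector fields that contains $g_1,\dots,g_{m_1}$ and the bracket of any two of its $C^1$ members. Then $B(\mathbf h)\in\cG$ for every $(B,\mathbf h)\in\B^0$.

\subsection{QDQ approximating cones}

The polar of a cone $\K$ is $\K^\perp:=\{\zeta:\ \zeta\cdot v\le0\ \text{for all } v\in\K\}$. We denote by $B_\delta$ the open ball of radius $\delta$ about the origin. The following notion comes from \cite{PR}. We state it in a chart of $\R\times\M$ centered at the given point; the choice of chart is immaterial.

\begin{definition}
A convex cone $\K\subseteq\R^{1+n}$ is a \emph{QDQ approximating cone} to $\cS$ at $0\in\cS$ if there are a convex cone $\Gamma\subseteq\R^N$, a linear map $L$ with $\K=L\Gamma$, a set-valued map $G$ with $G(\Gamma)\subseteq\cS$, and a nondecreasing function $\rho\ge 0$ with $\rho(0^+)=0$, such that the following holds. For each small $\delta>0$ there is a continuous map $(L_\delta,h_\delta):B_\delta\cap\Gamma\to Lin(\R^N,\R^{1+n})\times\R^{1+n}$ with
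\[
L_\delta(\xi)\xi+h_\delta(\xi)\in G(\xi),\qquad |L_\delta(\xi)-L|\le\rho(\delta),\qquad |h_\delta(\xi)|\le\delta\rho(\delta).
\]
\end{definition}

All we need is that $\gamma_\delta(\xi):=L_\delta(\xi)\xi+h_\delta(\xi)$ defines continuous maps
\begin{equation}\label{gamma}
\gamma_\delta:B_\delta\cap\Gamma\to\cS,\qquad |\gamma_\delta(\xi)-L\xi|\le2\delta\rho(\delta).
\end{equation}

\section{Main results}

The hypotheses are those of \cite{MPR26}:
\begin{itemize}
\item[(H1)] $f,g_1,\dots,g_m$ are $C^1$ and bounded, with bounded derivatives;
\item[(H2)] $\Psi$ is $C^1$;
\item[(H3)] $\cC=\cC_1\times\cC_2$, where the closed cone $\cC_1\subseteq\R^{m_1}$ contains the coordinate axes and the closed cone $\cC_2\subseteq\R^{m-m_1}$ contains no line.
\end{itemize}
By (H3), $(0,\pm\mathbf e_i)\in\CC$ for $i\le m_1$, where $\mathbf e_1,\dots,\mathbf e_m$ is the canonical basis. The cone $\cC$ need not be convex. For $c=(w^0,w)$, the Hamiltonian is
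\[
H(y,p,p_0,\pi,c):=p_0w^0+p\cdot\Big(f(y)w^0+\sum_{i=1}^m g_i(y)w^i\Big)+\pi|w|=(p_0,p,\pi)\cdot F(Y,c).
\]

\begin{definition}\label{Dext}
Let $\bar z=(\bar S,\bar\omega,\bar Y)$ be a feasible extended process, and let $\K$ be a QDQ approximating cone to $\cS$ at $e(\bar z)$. Then $\bar z$ is a \emph{higher-order $\Psi$-extremal} with respect to $\K$ if there are an absolutely continuous lift $(\bar y,p):[0,\bar S]\to T^*\M$ and $(p_0,\pi,\lambda)\in\R\times\R_-\times\R_+$ with the following properties.
\begin{itemize}
\item[\rm(i)] $(p_0,p,\lambda)\neq0$. If $\bar y^0(\bar S)>0$, then $(p,\lambda)\ne0$.
\item[\rm(ii)] $(p_0,p(\bar S))\in-\lambda D\Psi(e(\bar z))-\K^\perp$. If $\bar\beta(\bar S)<K$, then $\pi=0$.
\item[\rm(iii)] $(\bar y,p)$ solves the Hamiltonian equations of $H(\cdot,\cdot,p_0,\pi,\bar\omega(s))$.
\item[\rm(iv)] For a.e.\ $s$, the value $\bar\omega(s)$ maximizes $H(\bar y(s),p(s),p_0,\pi,\cdot)$ over $\CC$.
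\item[\rm(v)] $\max_{c\in\CC}H(\bar y(s),p(s),p_0,\pi,c)=0$ for all $s$. If $\bar\beta(\bar S)<K$, then $p(s)\cdot g_i(\bar y(s))=0$ for all $s$ and all $i\le m_1$.
\item[\rm(vi)] Suppose $\bar\beta(\bar S)<K$. For $(B,\mathbf h)\in\B^0$ and all $s$,
\begin{equation}\label{B0}
p(s)\cdot B(\mathbf h)(\bar y(s))=0 .
\end{equation}
For $(B,\mathbf h)\in\B^1$ and a.e.\ $s$,
\begin{equation}\label{B1}
p(s)\cdot\Big([f,B(\mathbf h)](\bar y(s))\,\bar w^0(s)+\sum_{j=m_1+1}^m[g_j,B(\mathbf h)](\bar y(s))\,\bar w^j(s)\Big)=0 .
\end{equation}
\end{itemize}
The extremal is \emph{abnormal} if the multipliers can be chosen with $\lambda=0$, and \emph{normal} otherwise.
\end{definition}

\begin{theo}[Gap and higher-order abnormality \cite{MPR26}]\label{Tmain}
Assume {\rm(H1)--(H3)}, and let $\bar z$ be a feasible extended process with a local infimum gap. Then $\bar z$ is an abnormal higher-order extremal with respect to every QDQ approximating cone $\K$ to $\cS$ at $e(\bar z)$.
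\end{theo}

The no-gap condition follows by contraposition.

\begin{theo}[Higher-order normality and no gap \cite{MPR26}]
Assume {\rm(H1)--(H3)}. A feasible extended process has no local infimum gap if it is a normal higher-order $\Psi$-extremal with respect to some QDQ approximating cone to $\cS$ at its endpoint.
\end{theo}

\begin{remark}
Definition \ref{Dext} corrects a sign misprint. When $\bar\beta(\bar S)=K$, the text of \cite{MPR26} asks for both $\pi\in\R_-$ and $\pi\in[0,+\infty)$, which would force $\pi=0$. The condition that corresponds to the constraint $\beta\le K$ is $\pi\le0$, and the theorem would be false with $\pi=0$.

Indeed, take $\M=\cC=\R$, $f=-1$, $g_1=1$, $\check x=0$, $K=1$, $\cS=\R_+\times\{1\}$ and $\K=\R_+\times\{0\}$. Since $y\le\beta-y^0$, no strict-sense process is feasible. So the control $\bar\omega\equiv(0,1)$ on $[0,1]$ has a gap. If $\lambda=\pi=0$, then (v) gives $p=0$ and $p_0\le0$, while (ii) gives $p_0\ge0$. This contradicts (i).
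\end{remark}

\section{Proof of Theorem \ref{Tmain}}

\subsection{Adjoint paths and insertions}\label{Sins}

Let $z=(S,\omega,Y)$ be an extended process. Denote by $A(s)$ the differential at $Y(s)$ of the flow of \eqref{ext} from time $s$ to time $S$. An \emph{adjoint path} along $z$ is a path of covectors
\[
P(s)=(p_0,p(s),\pi)=\zeta\cdot A(s),
\]
where $\zeta=P(S)$ is a covector at $Y(S)$. Since $F$ does not depend on $(y^0,\beta)$, this is equivalent to saying that $p_0,\pi$ are constant and $(y,p)$ solves the Hamiltonian equations.

We shall modify controls as follows. Fix times $0=s_0\le s_1\le\dots\le s_k\le s_{k+1}=S$, and cut $\omega$ into the pieces $\omega_j:=\omega\mathbf 1_{[s_j,s_{j+1}]}$. Dilate each piece in time by a factor $\theta>0$, without changing its values. At the $j$-th cut, insert a $\CC$-valued control of duration $T_j\ge0$. The new control is $\CC$-valued, and its $L^1(\R)$-distance from $\omega$ is at most
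\begin{equation}\label{close}
\sum_{j=1}^kT_j+\sum_{j=0}^k\Big\|\omega_j\Big(\frac{\cdot-T_1-\dots-T_j}{\theta}\Big)-\omega_j\Big\|_{L^1(\R)} .
\end{equation}
This tends to $0$ as $\theta\to1$ and $T_1,\dots,T_k\to0$, because translations and dilations are continuous in $L^1(\R)$.

\subsection{Two lemmas}

\begin{lemma}\label{Lfirst}
Let $z=(S,\omega,Y)$ be a feasible extended process with a local infimum gap, and let $\K$ be a QDQ approximating cone to $\cS$ at $e(z)$. Then there is a nonzero adjoint path $P=(p_0,p,\pi)$ along $z$ such that
\begin{align}
&(p_0,p(S))\in-\K^\perp,\qquad \pi\le0,\qquad \pi=0\ \text{ if }\beta(S)<K,\label{Pa}\\
&P(s)\cdot F(Y(s),c)\le0\quad\text{for all }s\in[0,S],\ c\in\CC,\label{Pb}\\
&P(s)\cdot F(Y(s),\omega(s))=0\quad\text{for a.e. }s\in[0,S].\label{Pc}
\end{align}
\end{lemma}

\begin{proof}
Near $Y(S)$ we use a chart centered at $e(z)$ together with the coordinate $\beta-\beta(S)$. Let $\cV\subseteq\R^{n+2}$ be the set of finite nonnegative combinations of the vectors
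\[
v(s,c):=A(s)F(Y(s),c)\quad(s\in[0,S],\ c\in\CC),\qquad v_0:=-\int_0^Sv(s,\omega(s))\,ds .
\]
Put $J:=\R$ if $\beta(S)<K$, and $J:=\R_-$ if $\beta(S)=K$. It suffices to show that
\begin{equation}\label{claim}
\cV-(\K\times J)\neq\R^{n+2}.
\end{equation}
Indeed, a convex cone other than the whole space lies in a closed half-space. So some $\zeta\ne0$ is nonpositive on $\cV$ and nonnegative on $\K\times J$. The path $P(s):=\zeta\cdot A(s)$ then satisfies \eqref{Pa} and \eqref{Pb}. The function in \eqref{Pc} is nonpositive and has integral $-\zeta\cdot v_0\ge0$, so it vanishes a.e.

Suppose that \eqref{claim} fails, and write $\K=L\Gamma$ as in \eqref{gamma}. Take a simplex $\Delta\subset\R^{n+2}$ with $0$ in its interior, and express each vertex as an element of $\cV-(L\Gamma\times J)$. This involves $v_0$ and finitely many vectors $v_j=v(s_j,c_j)$, which we order so that $s_1\le\dots\le s_k$. Interpolating between the vertices gives an affine map $(\tau,\xi,b):\Delta\to\R_+^{k+1}\times\Gamma\times J$ such that
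\begin{equation}\label{affine}
\sum_{j=0}^k\tau_j(a)v_j-\big(L\xi(a),b(a)\big)=a\qquad\text{for all }a\in\Delta .
\end{equation}
After scaling $\Delta$ and these coefficients by a common factor, we may assume $|\xi(a)|<1$ on $\Delta$.

For small $\tau\in\R_+^{k+1}$, let $\omega_\tau$ be the control constructed in Subsection \ref{Sins} with $\theta=1-\tau_0$, where the constant $c_j$ is inserted at $s_j$ for a time $\tau_j$. Put $c_*:=(1,0)$ and, for small $\eta\ge0$,
\[
\omega_{\tau,\eta}:=(1-\eta)\,\omega_\tau+\eta\, c_* .
\]
This control is $\CC$-valued, and it is strict-sense when $\eta>0$. Let $E(\tau,\eta)$ be the final value of its trajectory. For $c\in\CC$ we have
\[
F\big(\cdot,(1-\eta)c+\eta c_*\big)=(1-\eta)F(\cdot,c)+\eta F(\cdot,c_*)=:F_\eta(\cdot,c).
\]
Therefore $E(\tau,\eta)$ is obtained by composing, alternately, the flows of $(1-\tau_0)F_\eta(\cdot,\omega(s))$ over the fixed intervals $[s_j,s_{j+1}]$ and the maps $e^{\tau_jF_\eta(\cdot,c_j)}$. By differentiable dependence on data and parameters, this composition is defined and $C^1$ for all $(\tau,\eta)$ near $0$. The variational equation gives
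\begin{equation}\label{DE}
E(0,0)=0,\qquad \frac{\partial E}{\partial\tau_j}(0,0)=v_j\quad(j=0,\dots,k).
\end{equation}

For small $\delta>0$, define a continuous map on $\Delta$ by
\[
R_\delta(a):=\frac1\delta\Big[E\big(\delta\tau(a),\delta^2\big)-\big(\gamma_\delta(\delta\xi(a)),\,\delta b(a)\big)\Big].
\]
By \eqref{gamma}, \eqref{affine} and \eqref{DE}, $R_\delta(a)\to a$ uniformly as $\delta\to0$. So, for small $\delta$, the map $a\mapsto a-R_\delta(a)$ sends $\Delta$ into itself. Brouwer's theorem gives $a_\delta\in\Delta$ with $R_\delta(a_\delta)=0$.

Let $z_\delta$ be the strict-sense process with control $\omega_{\delta\tau(a_\delta),\delta^2}$. Its endpoint is $\gamma_\delta(\delta\xi(a_\delta))\in\cS$. Its final energy is $\beta(S)+\delta b(a_\delta)$, which is at most $K$ for small $\delta$ by the choice of $J$. Thus $z_\delta$ is feasible. As $\delta\to0$, we have $\dd(z_\delta,z)\to0$, by \eqref{close} and because $\|\omega_{\tau,\eta}-\omega_\tau\|_{L^1}=O(\eta)$. We also have $\Psi(e(z_\delta))\to\Psi(e(z))$, since $E$ is continuous. This contradicts the gap at $z$ and proves \eqref{claim}.
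\end{proof}

\begin{lemma}\label{Lloop}
Let $m_1\ge1$, $x\in\M$ and $\eps>0$. There is a piecewise constant control $\ell:[0,T]\to\{(0,\pm\mathbf e_i):\ i\le m_1\}$, with $0\le T<\eps$, that has the following properties.
\begin{itemize}
\item[\rm(a)] Its flow on $\M$ from time $0$ to time $T$ is the identity near $x$.
\item[\rm(b)] Let $(y,p)$ solve the Hamiltonian equations for $\ell$, with $y(0)=x$. If $p\cdot g_i(y)=0$ on $[0,T]$ for all $i\le m_1$, then $p(T)\cdot X(x)=0$ for all $X\in\cG$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a loop of maximal rank.} For a word $I=(i_1,\dots,i_k)$ of any length in the letters $1,\dots,m_1$, and for $t\in\R^k$, set
\[
\Phi_I(t):=e^{t_kg_{i_k}}\circ\dots\circ e^{t_1g_{i_1}}(x),\qquad |t|_1:=|t_1|+\dots+|t_k| .
\]
Since the $g_i$ are bounded, we may decrease $\eps$ so that all these maps are defined and $C^1$ on $\{|t|_1<\eps\}$. Let $\nu(\eps)$ be the largest rank of $D\Phi_I(t)$, over all words $I$ and all $|t|_1<\eps$. The function $\nu$ is nondecreasing with values in $\{0,\dots,n\}$. Decreasing $\eps$ again, we may assume $\nu(\eps/2)=\nu(\eps)=:\nu$.

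Choose a word and a point $t$ with $|t|_1<\eps/2$ at which the rank is $\nu$. Now retrace the path, by setting
\[
I:=(i_1,\dots,i_k,i_k,\dots,i_1),\qquad t^*:=(t_1,\dots,t_k,-t_k,\dots,-t_1).
\]
Denote the letters of this word by $i_1,\dots,i_{2k}$. Let $\ell$ equal $(0,\pm\mathbf e_{i_j})$, with the sign of $t_j^*$, on consecutive intervals of length $|t_j^*|$. Then $T=|t^*|_1<\eps$ and (a) holds. Moreover, $D\Phi_I(t^*)$ has rank at least $\nu$. Indeed, freezing the last $k$ variables gives the original map followed by a local diffeomorphism.

\emph{Step 2: the range of $D\Phi_I(t^*)$ contains $X(x)$ for all $X\in\cG$.} By maximality and lower semicontinuity, the rank of $D\Phi_I$ equals $\nu$ near $t^*$. By the constant rank theorem, $\Phi_I$ maps a neighborhood $U\subseteq\{|t|_1<\eps\}$ of $t^*$ onto a $C^1$ submanifold $\cO\ni x$. The tangent space to $\cO$ at $\Phi_I(t)$ is the range of $D\Phi_I(t)$.

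Each $g_i$ with $i\le m_1$ is tangent to $\cO$. Otherwise $D\Phi_{(I,i)}(t,0)$ would have rank $\nu+1$ for some $t\in U$.

Next, let $X,X'$ be $C^1$ vector fields on $\M$ tangent to $\cO$, and let $q\in\cO$. For small $|\sigma|$, the map $e^{\sigma X}$ sends a neighborhood of $q$ in $\cO$ into $\cO$, by Peano's theorem on $\cO$ and uniqueness on $\M$. Its differential therefore maps $T_q\cO$ onto $T_{e^{\sigma X}(q)}\cO$, and
\[
[X,X'](q)=\frac{d}{d\sigma}\Big|_{\sigma=0}\big(De^{\sigma X}(q)\big)^{-1}X'\big(e^{\sigma X}(q)\big)\in T_q\cO .
\]
By the definition of $\cG$, every member of $\cG$ is thus tangent to $\cO$.

\emph{Step 3: proof of {\rm(b)}.} Put $\sigma_j:=|t^*_1|+\dots+|t^*_j|$. The vector $\partial_j\Phi_I(t^*)$ is the image of $g_{i_j}(y(\sigma_j))$ under the differential of the flow of $\ell$ from $\sigma_j$ to $T$. Hence
\[
p(T)\cdot\partial_j\Phi_I(t^*)=p(\sigma_j)\cdot g_{i_j}(y(\sigma_j))=0\qquad(j=1,\dots,2k).
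\]
So $p(T)$ annihilates the range of $D\Phi_I(t^*)$, and Step 2 gives (b).
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{Tmain}}

We first construct a nonzero adjoint path $P=(p_0,p,\pi)$ along $\bar z$ that satisfies \eqref{Pa}--\eqref{Pc} and, if $\bar\beta(\bar S)<K$, also
\begin{equation}\label{all}
p(s)\cdot X(\bar y(s))=0\qquad\text{for all }s\in[0,\bar S],\ X\in\cG .
\end{equation}
If $\bar\beta(\bar S)=K$ or $m_1=0$, Lemma \ref{Lfirst} provides it. So assume $\bar\beta(\bar S)<K$ and $m_1\ge1$.

With $A(s)$ computed along $\bar z$, condition \eqref{all} says that $P(\bar S)$ annihilates all the vectors $A(s)\big(0,X(\bar y(s)),0\big)$. These lie in a finite-dimensional space, so finitely many of them have the same span. Hence there are times $s_1<\dots<s_k$, \emph{independent of $P$}, such that \eqref{all} holds as soon as it holds at $s_1,\dots,s_k$.

At each $s_j$, insert in $\bar\omega$ the loop that Lemma \ref{Lloop} provides for $x=\bar y(s_j)$ and a given $\eps>0$. Call $\tilde z$ the resulting process. The loops are closed and have $w^0=0$, so $e(\tilde z)=e(\bar z)$. Let $r$ be as in Definition \ref{Dgap}. By \eqref{close}, we can fix $\eps$ so small that
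\[
\dd(\tilde z,\bar z)<r/2,\qquad \tilde\beta(\tilde S)\le\bar\beta(\bar S)+k\eps<K .
\]
Then $\tilde z$ is feasible and has the same cost as $\bar z$. The ball of radius $r/2$ about $\tilde z$ lies in the ball of radius $r$ about $\bar z$. Therefore $\tilde z$ has a local infimum gap too.

Apply Lemma \ref{Lfirst} to $\tilde z$ and the same cone $\K$. We obtain a nonzero adjoint path $(p_0,\tilde p,0)$. Taking $c=(0,\pm\mathbf e_i)$ in \eqref{Pb} shows that $\tilde p\cdot g_i(\tilde y)\equiv0$ for $i\le m_1$. By Lemma \ref{Lloop}(a), $(\tilde y,\tilde p)$ takes the same value at the two ends of each inserted interval. Deleting these intervals therefore leaves a nonzero adjoint path $P=(p_0,p,0)$ along $\bar z$, which inherits \eqref{Pa}--\eqref{Pc}. By Lemma \ref{Lloop}(b), it satisfies \eqref{all} at $s_1,\dots,s_k$, and hence everywhere.

It remains to check Definition \ref{Dext} for $P$, with $\lambda=0$.

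Conditions (ii) and (iii) hold by construction. By \eqref{Pb} and \eqref{Pc}, condition (iv) holds and the maximum of $H$ is zero for a.e.\ $s$. This maximum is continuous in $s$, because $\CC$ is compact, so it is zero for all $s$. The rest of (v), as well as \eqref{B0}, is contained in \eqref{all}.

Let $\bar\beta(\bar S)<K$ and $(B,\mathbf h)\in\B^1$. Then $X:=B(\mathbf h)$ is a $C^1$ member of $\cG$. Differentiating \eqref{all} gives
\[
p\cdot\Big([f,X](\bar y)\,\bar w^0+\sum_{j=1}^m[g_j,X](\bar y)\,\bar w^j\Big)=0\quad\text{a.e.}
\]
For $j\le m_1$ we have $[g_j,X]\in\cG$, so these terms vanish by \eqref{all}. What remains is \eqref{B1}.

Finally, (i) is clear if $p\not\equiv0$, so suppose $p\equiv0$. Taking $c=(1,0)$ in \eqref{Pb} gives $p_0\le0$. Integrating \eqref{Pc} gives
\[
p_0\,\bar y^0(\bar S)+\pi\,\bar\beta(\bar S)=0 .
\]
Both terms are nonpositive, so both vanish. If $\pi\neq0$, then \eqref{Pa} gives $\bar\beta(\bar S)=K>0$, which is impossible. Thus $\pi=0$. Since $P\ne0$, we get $p_0\ne0$, and then $\bar y^0(\bar S)=0$. This proves both assertions in (i), and the theorem. \qed

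\end{document}
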